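\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\noindent\textit{Proof}: }

\begin{document}
\title{Optimal classification with many endogenous behaviors:\\
the critical stakes for vanishing error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
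Penn (2025) shows that a threshold or negative threshold rule is the most accurate way to classify one binary behavior that responds to the classifier. I ask how far these rules can be improved on when one person is classified on $k$ independent copies of that problem. Assuming light-tailed costs that take both signs, and a moment condition on the signals, I derive a formula for a critical level $r^*$ of the stakes per label. Below $r^*$, the error of every classifier is bounded away from zero. Above $r^*$, the optimal error vanishes as $k$ grows, and its order is exactly $1/\sqrt{k\log k}$ when costs are bounded. Label-by-label thresholds keep a constant error at any fixed stakes. The classifier I construct makes it optimal for the person to stay close to an error-correcting code. Whenever $r^*$ is below the stakes that an all-or-nothing test needs, there is a range of stakes in which vanishing error is possible, but only with non-monotone rules that deter people from desirable behaviors they would have chosen for free.
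\end{abstract}

\section{Introduction}

Algorithms often pass many judgments on the same person. An inspection marks each item on a checklist, an audit accepts or rejects each line of a return, and a platform approves or flags each job a worker completes. Every one of these labels matters to the person who receives it, and every one describes something that the person chose while knowing it would be judged.

Work on \textit{strategic classification} \citep{Hardt16} and \textit{performative prediction} \citep{Perdomo20} studies data that react to an algorithm. Under \textit{outcome performativity} \citep{Kim23} the true label reacts too. In a model where compliance is a costly choice, \citet{Jung20} find that a threshold rule maximizes compliance. \citet{Penn25} finds that accuracy is maximized by either a threshold rule or a \textit{negative} threshold rule, which rewards low signals and gains accuracy by discouraging compliance. The most general result of this kind that I know of is due to \citet{PennPatty26}. With $N$ behaviors whose signal densities form a Chebyshev system, and any linear objective, some optimal rule has at most $N-1$ cuts. Each of these results concerns a single binary decision.

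I take Penn's model and give the individual $k$ copies of it. Costs are independent across copies, as is the signal noise, and both players' payoffs are additive. If the behaviors were exogenous and independent, it would be optimal to classify each one separately. With endogenous behavior this is far from true. An algorithm can refuse to reward anything except certain \textit{patterns} of behavior. If there are few enough patterns, noisy signals reveal which one was chosen. If there are enough of them, the individual can find one that is worth its cost. My main result locates the stakes at which these two demands become compatible, and shows that no algorithm of any form achieves vanishing error at lower stakes.

The argument draws on several earlier ideas. Linking independent problems is known to relax incentive constraints \citep{Radner85,Armstrong99,Jackson07}, and bundled rewards are studied in multitask contracting \citep{Bond09,Saig26}. The all-or-nothing test that I use as a benchmark belongs to that tradition. Constraints on mutual information arise in games in which a sender shares the receiver's interests \citep{Gossner06} or can commit to a strategy \citep{LeTreust19}. The particular constraint that I obtain is the zero-rate case of one found by \citet{Sumszyk09}, whose cooperative encoder modifies a host signal so that a decoder can recover the modified signal; see also \citet{Grover13}. Here the encoder is the person being classified, who has private costs, cannot commit, and would like to be misclassified as compliant. I show that these incentives add only a participation constraint to the condition for vanishing error, and that they force the error to vanish slowly.

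\lead{Contributions} (all under Condition \ref{standing} below)

\begin{enumerate}
\item I characterize the critical stakes $r^*$ above which the optimal error vanishes as $k\to\infty$, and below which it does not.
\item Above $r^*$, I determine the optimal error up to a constant factor for bounded costs, and up to a logarithmic factor in general.
\item I show that in Penn's own example accuracy can be raised from about $0.80$ to nearly $1$, and that at somewhat lower stakes doing so requires exponentially many label patterns.
\item I show that monotone rules need strictly higher stakes whenever $r^*$ is below the all-or-nothing benchmark, and that the ratio can be arbitrarily large.
\end{enumerate}

\subsection*{The model and main result}

An individual chooses behaviors $\beta=(\beta_1,\dots,\beta_k)\in\{0,1\}^k$, where $\beta_j=1$ is \textit{compliance} on item $j$. Complying on item $j$ costs $\gamma_j$. The costs are private and are drawn independently from a continuous CDF $H$. Given $\beta$, the signals $x_1,\dots,x_k$ are independent of each other and of the costs, and $x_j$ has density $f_{\beta_j}$. The densities are continuous and positive on $\R$, and $f_1/f_0$ is strictly increasing. They cross at a single point $\tau_C$. An \textit{algorithm} is a measurable, possibly random, map from $x\in\R^k$ to labels $d\in\{0,1\}^k$. The order of play is:

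\begin{enumerate}
\item The designer, who knows $H$, $f_0$ and $f_1$, publicly commits to an algorithm.
\item The individual observes $\gamma=(\gamma_1,\dots,\gamma_k)$ and chooses $\beta$.
\item Signals are drawn and labels are assigned.
\end{enumerate}

The case $k=1$ is the model of \citet{Penn25}. Write $c$ for a single draw from $H$, and let $c^+=\max\{c,0\}$, $c^-=\max\{-c,0\}$, $m_+=\E c^+$ and $m_-=\E c^-$. I maintain the following condition throughout. It holds, for instance, when costs are normal and signals are normal with a common variance.

\begin{condition}\label{standing}
Costs satisfy $0<H(0)<1$ and $\E e^{\lambda|c|}<\infty$ for some $\lambda>0$. Signals satisfy $\int f_1^4/f_0^3<\infty$ and $\int f_0^4/f_1^3<\infty$.
\end{condition}

\lead{Payoff to individual}

\noindent Each positive label is worth $r>0$. These \textit{stakes} do not change with $k$. For $b\in\{0,1\}^k$, let $|b|$ be its number of ones, and let $\PP_b$ and $\E_b$ refer to signals and labels when behavior is $b$. Set $U(b)=\E_b|d|$. The individual chooses
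\[
\beta\in\arg\max_{b\in\{0,1\}^k}\ \{rU(b)-\gamma\cdot b\}.
\]
Since $H$ is continuous, the maximizer is almost surely unique.

\lead{Payoff to algorithm}

\noindent The \textit{error} of an algorithm is $\frac1k\E\dist(d,\beta)$, where $\dist$ is Hamming distance. Accuracy is one minus error. Let $e_k(r)$ be the infimum of the error over all algorithms. If each $\Pr[d_j=1\mid x]$ depends on $x_j$ alone, the game separates into $k$ copies of Penn's game. The least error of such \textit{label-by-label} rules is therefore $e_1(r)$, which by her theorem is the least error of a threshold or negative threshold rule.

\lead{Critical stakes}

\noindent A \textit{response} is a measurable function $q:\R\to[0,1]$, read as the probability of complying on an item with a given cost. Let $h$ be the binary entropy function, with natural logarithms, and define
\begin{align*}
\pi(q)&=\E q(c),\\
W(q)&=\E[c\,q(c)]+m_-=\E\big[c^+q(c)+c^-(1-q(c))\big],\\
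I(q)&=h(\pi(q))-\E h(q(c)).
\end{align*}
Here $\pi(q)$ is the prevalence of compliance. $W(q)$ is the individual's loss per item relative to the \textit{sincere} response $\one\{c<0\}$, and $I(q)$ is the mutual information between cost and behavior. At prevalence $\pi$ a single signal $y$ has density $f=\pi f_1+(1-\pi)f_0$ and score $s(y)=\pi f_1(y)/f(y)$. The mutual information between behavior and signal is
\[
C(\pi)=h(\pi)-\E h(s(y))=\min_g\ \{\pi\KL(f_1\|g)+(1-\pi)\KL(f_0\|g)\},
\]
where $\KL$ is relative entropy and the minimum over densities $g$ is attained at $f$. The function $C$ is continuous and concave, and it is positive on $(0,1)$. I use standard facts about entropy ($\Ent$) and mutual information ($\MI$) from \citet{Cover06}.

\begin{definition}
A response $q$ is \textit{legible} if $I(q)\le C(\pi(q))$. The \textit{critical stakes} are
\[
\boxed{\,r^*=\min\left\{\frac{W(q)}{\pi(q)}\ :\ q\text{ is legible}\right\}}
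\]
where the ratio is $\infty$ if $\pi(q)=0$.
\end{definition}

In words, a response is legible if the signal says at least as much about behavior as the private cost does. The critical stakes are the least reward per act of compliance that compensates the individual for some legible response.

\begin{observation}\label{compact}
The responses form a weakly sequentially compact subset of $L^2(H)$, on which $\pi$ and $W$ are weakly continuous and $I$ is convex and weakly lower semicontinuous. The minimum defining $r^*$ is attained, as is $W_0=\min\{W(q):q\text{ is legible}\}$, and $0<W_0\le r^*\le m_+$.
\end{observation}

\pf The set of responses is bounded, closed and convex, and $\pi$ and $W$ are continuous affine functionals. Mutual information is convex in the conditional law, so $I$ is convex. It is also norm continuous, hence weakly lower semicontinuous. The legible responses are thus weakly compact. Since $W(q)=m_->0$ when $\pi(q)=0$, both minima are attained. Only the sincere response has $W=0$. It is not legible, because it has $I=h(H(0))>C(H(0))$. Finally, $q\equiv1$ is legible and has $W/\pi=m_+$. $\Box$

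\medskip
Let $B_k$ be the least $B\ge1$ with $\Pr[|c|>B]\le k^{-2}$. Condition \ref{standing} gives $B_k=O(\log k)$. For normal costs $B_k=O(\sqrt{\log k})$, and for bounded costs $B_k=O(1)$.

\begin{theorem}\label{main}
Assume Condition \ref{standing} and fix $r>0$.
\begin{itemize}
\item If $r<r^*$, then $\inf_k e_k(r)>0$.
\item If $r>r^*$, there are constants $K_1,K_2>0$ such that, for all large $k$,
\[
\frac{K_1}{\sqrt{k\log k}}\ \le\ e_k(r)\ \le\ \frac{K_2\,B_k}{\sqrt{k\log k}}.
\]
\item For every $r$, label-by-label rules have error at least $e_1(r)>0$, whatever $k$ is.
\end{itemize}
\end{theorem}

\pf There are four steps. \textbf{Step 1} derives two constraints on any algorithm and proves the first claim. \textbf{Step 2} proves the lower bound on the rate and the third claim. \textbf{Step 3} builds a code, and \textbf{Step 4} turns it into an algorithm and analyzes the individual's best response. Constants may depend on $H,f_0,f_1$ and $r$, but not on $k$.

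\lead{Step 1}: Take an algorithm with error $\varepsilon$. Its \textit{induced response} is
\[
q(c)=\frac1k\sum_j\Pr[\beta_j=1\mid\gamma_j=c].
\]
By behaving sincerely the individual earns at least $\sum_j\gamma_j^-$, so $r\E|d|-k\E[c\,q(c)]\ge km_-$. Since $\E|d|\le k(\pi(q)+\varepsilon)$, we get
\begin{equation}\label{part}
W(q)\le r(\pi(q)+\varepsilon).
\end{equation}
Next,
\begin{equation}\label{info1}
kI(q)\le\sum_j\MI(\gamma_j;\beta_j)\le\MI(\gamma;\beta)\le\Ent(\beta)\le\MI(\beta;d)+kh(\varepsilon).
\end{equation}
The first inequality is convexity of $I$, and the second uses independence of the costs. The last holds because $\Ent(\beta\mid d)\le\sum_jh(\Pr[d_j\ne\beta_j])\le kh(\varepsilon)$. Data processing, conditional independence of the signals, and concavity of $C$ give
\begin{equation}\label{info2}
\MI(\beta;d)\le\MI(\beta;x)\le\sum_j\MI(\beta_j;x_j)\le kC(\pi(q)).
\end{equation}
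Hence $I(q)\le C(\pi(q))+h(\varepsilon)$. With (\ref{part}) and Observation \ref{compact}, this yields:

\begin{quote}
$(\star)$ Take any sequence of algorithms, with any values of $k$, whose errors tend to zero. Their induced responses have a weakly convergent subsequence. Its limit $q$ is legible and satisfies $W(q)\le r\pi(q)$. In particular $\pi(q)>0$.
\end{quote}

Such a limit can exist only if $r\ge r^*$, which proves the first claim.

\lead{Step 2}: Let $r>0$ be arbitrary. By $(\star)$ there is an $\varepsilon_0>0$ such that every algorithm with error $\varepsilon\le\varepsilon_0$ has $W(q)\ge W_0/2$. An accurate algorithm must therefore induce a good deal of insincere behavior, and I show that this requires some mistakes. Bounding incentives through likelihood ratios is a familiar method in repeated games \citep{Sugaya23}.

Fix $\gamma$ and its best response $\beta$. Let $S=\{j:\beta_j\ne\one\{\gamma_j<0\}\}$, and let $\beta^{(j)}$ be $\beta$ with item $j$ flipped. For $j\in S$ that flip saves $|\gamma_j|$, so optimality requires
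\[
|\gamma_j|\le r\big(U(\beta)-U(\beta^{(j)})\big)=r\,\E_\beta\big[|d|\,\xi_j\big],
\qquad \xi_j=1-\frac{f_{1-\beta_j}(x_j)}{f_{\beta_j}(x_j)}.
\]
Under $\PP_\beta$ the $\xi_j$ are independent, with mean zero and uniformly bounded fourth moments. Put $Y=\sum_{j\in S}\xi_j$. Since $\E_\beta Y=0$,
\begin{equation}\label{flip}
\sum_{j\in S}|\gamma_j|\le r\,\E_\beta\big[(|d|-|\beta|)Y\big]\le r\,\E_\beta\big[\dist(d,\beta)\,|Y|\big].
\end{equation}

Let $L=\sqrt{k/\log k}$, and let $Y'$ be $\sum_{j\in S}\xi_j\one\{|\xi_j|\le L\}$ minus its mean. Then $\E_\beta|Y-Y'|=O(k/L^3)=o(1)$. The centered summands of $Y'$ are bounded by $2L$ and have variances at most some constant $v$. With $t=K\sqrt{k\log k}$, Bernstein's inequality gives
\[
\PP_\beta[|Y'|>t]\le2\exp\left(-\frac{K^2\log k}{2(v+2K/3)}\right)\le2k^{-2}
\]
for a large enough constant $K$. By Cauchy--Schwarz, $\E_\beta[|Y'|\one\{|Y'|>t\}]\le\sqrt{2v/k}=o(1)$. As $\dist(d,\beta)\le k$, the right side of (\ref{flip}) is at most $rt\,\E_\beta\dist(d,\beta)+o(k)$, uniformly over $\gamma$ and over algorithms.

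The left side of (\ref{flip}) has mean $kW(q)$. Averaging over $\gamma$ gives $W(q)\le rt\varepsilon+o(1)$. For large $k$, then, every algorithm has $\varepsilon\ge\min\{\varepsilon_0,W_0/(4rt)\}$. This is the lower bound on the rate. It also proves the third claim, since $e_1(r)\ge e_k(r)>0$ for large $k$.

\lead{Step 3}: Now let $r>r^*$, and let $q^*$ attain $r^*$. If $\pi(q^*)<1$, put $q=(1-u)q^*+u\pi(q^*)$. Otherwise put $q\equiv1-u$. For small $u>0$ this response is bounded away from $0$ and $1$. Writing $\pi=\pi(q)$, it has $W(q)<r\pi$, and by convexity it has $I(q)<C(\pi)$. Fix numbers
\[
I(q)<R_1<R_2<R_3<C(\pi),\qquad\eta=\tfrac13\big(r\pi-W(q)\big),
\]
and define
\[
\Delta=\int_{\tau_C}^\infty(f_1-f_0)>0,\qquad a=\sqrt{2k\log k},\qquad\rho=2a/\Delta.
\]

For a \textit{word} $w\in\{0,1\}^k$, let $N_w(x)$ count the items with $\one\{x_j>\tau_C\}\ne w_j$. Departing from $w$ on an item raises the chance of a disagreement there by exactly $\Delta$, so
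\begin{equation}\label{drift}
\E_bN_w=\E_wN_w+\Delta\dist(b,w).
\end{equation}
With $f=\pi f_1+(1-\pi)f_0$, say that $x$ \textit{matches} $w$ if
\begin{equation}\label{match}
\sum_j\log\frac{f_{w_j}(x_j)}{f(x_j)}\ge kR_3
\qquad\text{and}\qquad N_w(x)\le\E_wN_w+a.
\end{equation}
Call $w$ \textit{balanced} if $\big||w|-\pi k\big|\le a$. Then
\begin{align}
\PP_w[x\text{ does not match }w]&=O(1/k)&&\text{if $w$ is balanced},\label{near}\\
\PP_b[x\text{ matches }w]&\le k^{-4}&&\text{if }\dist(b,w)>\rho.\label{far}
\end{align}
To see this, note that by Hoeffding's inequality $N_w$ deviates from its mean by $a$ in a given direction with probability at most $k^{-4}$. With (\ref{drift}) this gives (\ref{far}), and it handles the second test in (\ref{near}). For the first test, the sum in (\ref{match}) has mean $kC(\pi)+O(a)$ under $\PP_w$. Each summand has finite variance, because it is bounded above and the exponential of its negative has mean one. Chebyshev's inequality gives (\ref{near}).

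Define the surplus from a word as
\[
V(\gamma,w)=r|w|-\gamma\cdot w-\sum_j\gamma_j^-.
\]
I claim that for large $k$ there is a set $\mathcal W$ of balanced words, the \textit{codewords}, with three properties.
\begin{enumerate}
\item[(P1)] Distinct codewords are more than $2\rho$ apart.
\item[(P2)] For \textit{every} $b\in\{0,1\}^k$, the $\PP_b$-probability that $x$ matches some codeword farther than $\rho$ from $b$ is at most $1/k$.
\item[(P3)] With probability $1-O(1/k)$ over $\gamma$, we have $\max_j|\gamma_j|\le B_k$ and some codeword has $V(\gamma,w)\ge\eta k$.
\end{enumerate}
Let $P$ be the law of $k$ independent Bernoulli$(\pi)$ variables. Draw $M=\lceil e^{kR_2}\rceil$ words $w^1,\dots,w^M$ independently from $P$.

For (P2) I use a union bound over all behaviors, a device from the theory of arbitrarily varying channels \citep{Csiszar88}. For each fixed $x$, the product $\prod_jf_{w_j}(x_j)/f(x_j)$ has mean one when $w\sim P$. By Markov's inequality, $x$ matches such a $w$ with probability at most $e^{-kR_3}$. Fix $b$ and put
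\[
X_n=\PP_b[x\text{ matches }w^n]\cdot\one\{\dist(b,w^n)>\rho\}.
\]
As functions of the draws, the $X_n$ are independent. They have mean at most $e^{-kR_3}$, and they lie in $[0,k^{-4}]$ by (\ref{far}). Since $e^z\le1+2z$ on $[0,1]$, for large $k$ we have
\[
\E\exp\Big(k^4\sum_nX_n\Big)\le\exp\big(2k^4Me^{-kR_3}\big)\le2.
\]
Thus $\sum_nX_n>1/k$ with probability at most $2e^{-k^3}$. There are $2^k$ choices of $b$, so the full list of draws satisfies (P2) with probability tending to one.

For (P3) I use the covering argument of rate-distortion theory. Let $Q(\cdot\mid\gamma)$ draw each $w_j$ independently as Bernoulli$(q(\gamma_j))$. Let $G$ be the set of pairs $(\gamma,w)$ such that
\[
w\text{ is balanced},\qquad V(\gamma,w)\ge2\eta k,\qquad Q(w\mid\gamma)\le e^{kR_1}P(w).
\]
When $\gamma$ is random and $w\sim Q(\cdot\mid\gamma)$, the word $w$ has law $P$. Also $V(\gamma,w)$ and $\log(Q(w\mid\gamma)/P(w))$ are sums of $k$ i.i.d.\ terms of finite variance, with means $3\eta$ and $I(q)$ per term. Hence $g(\gamma)=Q(\{w:(\gamma,w)\in G\}\mid\gamma)$ satisfies $\E[1-g(\gamma)]=O(1/k)$, and so $\Pr[g(\gamma)<1/2]=O(1/k)$.

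Given $\gamma$, a draw from $P$ forms a pair in $G$ with probability at least $e^{-kR_1}g(\gamma)$. The probability, over both $\gamma$ and the draws, that no draw does so is at most
\[
\Pr[g(\gamma)<1/2]+\exp\big(-\tfrac12e^{k(R_2-R_1)}\big)=O(1/k).
\]
By Markov's inequality, with probability at least $1/2$ over the draws, the probability of this failure over $\gamma$ alone is $O(1/k)$. Fix a list with this property that also satisfies (P2).

Let $\mathcal W$ be a maximal set of balanced words from the list that satisfies (P1). Deleting words preserves (P2). Each balanced word in the list is within $2\rho$ of a codeword. With probability at least $1-1/k$ we have $\max_j|\gamma_j|\le B_k$, and then moving to that codeword lowers $V$ by at most $2\rho(r+B_k)=o(k)$. This gives (P3).

\lead{Step 4}: Matching alone does little to deter departures from a codeword on fewer than about $\rho$ items. To reach the stated rate I add a small random penalty that grows exponentially in $N_w$. Put
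\[
\theta=\frac12\sqrt{\frac{\log k}{k}},\qquad
\alpha=\frac{B_k}{k\theta}=\frac{2B_k}{\sqrt{k\log k}},\qquad
Z_w(x)=\frac{e^{\theta N_w(x)}}{\E_we^{\theta N_w}}.
\]
The algorithm is:
\[
\boxed{\begin{array}{l}
\text{If $x$ matches exactly one codeword $w$, set $d=w$ with probability $1-\min\{1,\alpha Z_w(x)\}$.}\\
\text{In every other event, set $d=(0,\dots,0)$.}
\end{array}}
\]

Suppose $b$ is within $\rho$ of a codeword $w$, and let $\psi(b)=\PP_b[d\ne w]$. By (P1) all other codewords are farther than $\rho$ from $b$. By (P2) they contribute at most $1$ to $U(b)$. Therefore
\begin{equation}\label{Ubound}
|w|(1-\psi(b))\le U(b)\le|w|(1-\psi(b))+1.
\end{equation}
Using (\ref{near}), (P2) and $\E_wZ_w=1$, we also have $\psi(w)\le\alpha+O(1/k)=O(\alpha)$.

Fix $\gamma$ in the event described by (P3), with best response $\beta$. By (\ref{Ubound}), choosing the codeword that (P3) provides earns at least $\sum_j\gamma_j^-+\eta k-O(\alpha k)$. A behavior farther than $\rho$ from every codeword has $U\le1$, so it earns at most $\sum_j\gamma_j^-+r$. For large $k$, then, $\beta$ lies at some distance $n\le\rho$ from a codeword $w$.

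The individual weakly prefers $\beta$ to $w$, so (\ref{Ubound}) gives $r|w|(\psi(\beta)-\psi(w))\le r+B_kn$. Since $|w|\ge\pi k/2$ and $B_k/k=\alpha\theta$, there is a constant $K'$ with
\begin{equation}\label{up}
\psi(\beta)\le K'\alpha(1+\theta n).
\end{equation}

I next bound $\psi(\beta)$ from below. The variable $Z_w$ is a product of $k$ independent factors, one for each item. Under $\PP_\beta$, a factor with $\beta_j=w_j$ has mean one. Where $\beta_j\ne w_j$, the chance of a disagreement rises from some $p$ to $p+\Delta$, and the factor has mean
\[
\frac{1+(p+\Delta)(e^\theta-1)}{1+p(e^\theta-1)}\ge1+\Delta(1-e^{-\theta})\ge e^{\Delta\theta/4},
\]
using $\theta\le1$. For every factor, the ratio of its second moment to its squared mean is at most $1+(e^\theta-1)^2/4\le e^{\theta^2}$. Writing $z=\E_\beta[\alpha Z_w]$, we conclude that
\[
z\ge\alpha e^{\Delta\theta n/4},\qquad\E_\beta[(\alpha Z_w)^2]\le e^{k\theta^2}z^2=k^{1/4}z^2.
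\]
For $y\ge0$ and $u\in[0,1]$ we have $\min\{1,y\}\ge uy-u^2y^2/4$. Taking $y=\alpha Z_w$ and $u=\min\{1,2k^{-1/4}/z\}$ gives
\begin{equation}\label{down}
\psi(\beta)\ge\E_\beta\min\{1,\alpha Z_w\}\ge\frac{uz}{2}\ge\min\left\{\frac\alpha2e^{\Delta\theta n/4},\ k^{-1/4}\right\}.
\end{equation}

Because $\theta n\le\theta\rho=O(\log k)$ and $B_k=O(\log k)$, the right side of (\ref{up}) is below $k^{-1/4}$ for large $k$. So (\ref{up}) and (\ref{down}) force $e^{\Delta\theta n/4}\le2K'(1+\theta n)$, which means that $\theta n=O(1)$. It follows that $\psi(\beta)=O(\alpha)$ and $n/k=O(1/(k\theta))=O(\alpha)$.

The expected fraction of wrong labels at this $\gamma$ is at most $n/k+\psi(\beta)=O(\alpha)$. The remaining cost vectors have probability $O(1/k)$. Hence $e_k(r)=O(\alpha)$, which is the upper bound. $\Box$

\subsection*{Example with normal costs and signals}

The value $m_+$ is a natural benchmark for $r^*$. The next section shows that above $m_+$ a simple all-or-nothing test has vanishing error, while below $m_+$ vanishing error requires exponentially many label patterns. For normal distributions we can say exactly when $r^*$ lies below this benchmark.

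\begin{observation}\label{normal}
Let $c\sim\mathcal N[\mu,\sigma^2]$, and let $f_0$ and $f_1$ be $\mathcal N[0,1]$ and $\mathcal N[\nu,1]$, with $\nu>0$. Then $r^*<m_+$ if and only if $\sigma\nu>m_-$.
\end{observation}

\pf Let $q$ be legible with prevalence $\pi\in(0,1)$, and let $\chi=\E[(c-\mu)q(c)]$. Let $Q_1$ and $Q_0$ be the laws of cost given compliance and noncompliance, so that
\begin{equation}\label{split}
I(q)=\pi\KL(Q_1\|H)+(1-\pi)\KL(Q_0\|H).
\end{equation}
Their means are $\mu+\chi/\pi$ and $\mu-\chi/(1-\pi)$. A law with mean $\mu+z$ has relative entropy at least $z^2/(2\sigma^2)$ from $H$, so $I(q)\ge\chi^2/(2\sigma^2\pi(1-\pi))$. Taking $g=\mathcal N[\pi\nu,1]$ in the formula for $C$ gives $C(\pi)\le\pi(1-\pi)\nu^2/2$. Legibility thus implies $|\chi|\le\sigma\nu\pi(1-\pi)$, and
\begin{equation}\label{normalLB}
\frac{W(q)}{\pi}\ge\mu-\sigma\nu(1-\pi)+\frac{m_-}{\pi}=m_++(1-\pi)\left(\frac{m_-}{\pi}-\sigma\nu\right).
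\end{equation}
If $\sigma\nu\le m_-$, this shows that $r^*=m_+$.

If $\sigma\nu>m_-$, choose $t\in(m_-/\sigma,\nu)$. Let $Q_0$ be $\mathcal N[\mu+\sigma t,\sigma^2]$ conditioned on a bounded interval. If the interval is large enough, $Q_0$ has mean above $\mu+m_-=m_+$ and $\KL(Q_0\|H)<\nu^2/2$. The density $dQ_0/dH$ is bounded, so for small $u>0$ we can set $q=1-u\,dQ_0/dH$. Then $\pi(q)=1-u$ and $W(q)<(1-u)m_+$. By (\ref{split}), $I(q)=u\KL(Q_0\|H)+O(u^2)$. By lower semicontinuity of relative entropy,
\[
C(1-u)\ge u\KL\big(f_0\,\|\,(1-u)f_1+uf_0\big)\ge u\big(\nu^2/2-o(1)\big).
\]
So $q$ is legible for small $u$, and $r^*<m_+$. $\Box$

\medskip
The example in \citet{Penn25} has $\mu=3/4$ and $\sigma=\nu=1$, which gives $m_-\approx0.1312$ and $m_+\approx0.8812$. Inequality (\ref{normalLB}) yields $r^*\ge2\sqrt{m_-}-1/4>0.47$.

For an upper bound, let $p=\Phi(-1/2)\approx0.3085$, where $\Phi$ is the standard normal CDF. Let $q=1-p$ below the median cost and $q=p$ above it. Then $\pi(q)=1/2$ and $I(q)=\log2-h(p)$. This equals the information about behavior in $\one\{x_j>1/2\}$, so $q$ is legible. It has $W(q)=3/8-(1-2p)/\sqrt{2\pi}+m_-\approx0.3534$, where $\sqrt{2\pi}\approx2.5066$ is the normal constant. Therefore
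\[
0.47<r^*<0.71<m_+.
\]

At Penn's stakes of $r=5$, she reports that the best rule for one label is a negative threshold, with accuracy of about $0.801$. With many labels accuracy tends to $1$, and the all-or-nothing test suffices. At $r=3/4$ accuracy still tends to $1$, but only by means of exponentially many label patterns.

The gain over label-by-label rules can approach $1/2$, which is the most possible because some constant rule has accuracy at least $1/2$. Take $\mu=0$, fix $r>m_+$, and let $\nu$ be small. A rule for one label induces a prevalence $\pi$ between $H(-r\Delta)$ and $H(r\Delta)$, and has accuracy at most $\max\{\pi,1-\pi\}+\Delta$. This tends to $1/2$ as $\nu\to0$. For every $\nu>0$, the optimal accuracy tends to $1$ as $k\to\infty$.

\subsection*{More restricted algorithms}

The algorithm in Theorem \ref{main} has two unattractive features. It uses a very long list of label patterns, and a better signal can cause it to withhold every reward. I now return to general distributions and show that, if $r^*<m_+$, neither a long list nor non-monotonicity can be avoided at stakes just above $r^*$.

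\begin{definition}
An algorithm is \textit{monotone} if $\E[\,|d|\mid x]$ is nondecreasing in each signal $x_j$.
\end{definition}

For $k=1$ this is the score monotonicity discussed by \citet{Penn25}. For larger $k$ it constrains only the total reward, so it is weaker than asking every label to respond positively to the signals.

\begin{corollary}\label{few}
If $r>m_+$, a monotone algorithm whose labels are either all ones or all zeros has error $O(B_k/\sqrt{k\log k})$. If $r<m_+$, there is a $\kappa>0$ such that, for every $k$, every algorithm with error at most $\kappa$ uses at least $e^{\kappa k}$ different label vectors.
\end{corollary}

\pf Let $r>m_+$. Take the all-ones word as the only codeword, and define matching by the second test in (\ref{match}) alone. Hoeffding's inequality gives the bound in (\ref{near}) for this word, and it gives (P2). Property (P1) is vacuous. Since $V(\gamma,w)=\sum_j(r-\gamma_j^+)$, Chebyshev's inequality gives (P3) with $\eta=(r-m_+)/2$. Step 4 now applies, with $|w|=k$. The algorithm is monotone because $N_w$ is nonincreasing in each signal.

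Let $r<m_+$, and suppose no such $\kappa$ exists. Then some sequence of algorithms has errors tending to zero and $\Ent(d)/k\to0$. By (\ref{info1}), the limit in $(\star)$ has $I(q)=0$, so $q$ equals a constant $\pi>0$. But then $r\pi\ge W(q)=\pi m_++(1-\pi)m_-\ge\pi m_+$, a contradiction. $\Box$

\medskip
Under a monotone algorithm $U(b)$ is nondecreasing in $b$, because $f_1$ stochastically dominates $f_0$. The individual then complies on every item with a negative cost. This suggests defining
\[
r^{m}=\min\left\{\frac{W(q)}{\pi(q)}\ :\ q\text{ is legible and }q(c)=1\text{ for }c<0\right\}.
\]
As in Observation \ref{compact}, the minimum is attained, and $r^*\le r^m\le m_+$.

\begin{corollary}\label{mono}
\leavevmode
\begin{enumerate}
\item[(a)] If $r<r^m$, there is a $\kappa>0$ such that, for every $k$, every algorithm with error at most $\kappa$ has $\frac1k\sum_j\Pr[\gamma_j<0,\ \beta_j=0]\ge\kappa$. No such algorithm is monotone.
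\item[(b)] If $r^*<m_+$, then $r^*<r^m$.
\item[(c)] If $1-H(0)<e^{-\KL(f_0\|f_1)}$, then $r^m=m_+$. For any signal densities satisfying Condition \ref{standing}, bounded cost distributions can make $r^m/r^*$ arbitrarily large.
\end{enumerate}
\end{corollary}

\pf (a) The average in the statement equals $\E[(1-q(c))\one\{c<0\}]$ for the induced response, and this is weakly continuous in $q$. If no $\kappa$ existed, $(\star)$ would give a legible $q$ that equals $1$ on negative costs and has $W(q)\le r\pi(q)$. That contradicts $r<r^m$.

(b) Suppose that $r^m=r^*<m_+$, and let $q$ attain $r^m$. Its prevalence $\pi$ lies in $(0,1)$. Among responses with this prevalence, legibility means that $T(q)=\E h(q(c))$ is at least $h(\pi)-C(\pi)>0$. In particular $q$ is not almost surely $\{0,1\}$-valued. Choose $c_0$ with $H(c_0)=\pi$, and let $q_0=\one\{c<c_0\}$. Then
\[
W(q)-W(q_0)=\E\big[(c-c_0)(q(c)-q_0(c))\big]>0.
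\]
For a constant $K>0$ and small $u>0$, consider
\[
\tilde q=\big(1-(K+1)u\big)q+u\pi+Kuq_0,
\]
which also has prevalence $\pi$. Since $W$ is affine, we can fix $K$ so large that $W(\tilde q)<W(q)$ for all such $u$. On negative costs, $1/2\le\tilde q\le1-u(1-\pi)$ when $u$ is small, while $h(q)=0$. On the other costs, concavity gives $h(\tilde q)\ge h(q)-(K+1)u\log2$. Thus
\[
T(\tilde q)-T(q)\ge H(0)\,h\big(u(1-\pi)\big)-(K+1)u\log2.
\]
This is positive for small $u$, because $h$ has infinite slope at zero. So $\tilde q$ is legible and has $W(\tilde q)/\pi<r^*$, a contradiction.

(c) Suppose $q=1$ on negative costs and $\pi=\pi(q)<1$. The law $Q_0$ in (\ref{split}) is supported on $[0,\infty)$, so $I(q)\ge-(1-\pi)\log(1-H(0))$. Taking $g=f_1$ in the formula for $C$ gives $C(\pi)\le(1-\pi)\KL(f_0\|f_1)$. Under the stated inequality, $q$ is not legible. Only $q\equiv1$ remains, and $r^m=m_+$.

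For the last claim, note that $\KL(f_0\|f_1)$ is finite by Condition \ref{standing}. Let cost be uniform on $[1,2]$ with probability $\zeta<1/2$, and uniform on $[-u,0]$ otherwise. Let $q=1/(2-2\zeta)$ on negative costs and $q=0$ elsewhere. Then $\pi(q)=1/2$, $W(q)\le u$, and
\[
I(q)=\log2-(1-\zeta)\,h\left(\frac1{2-2\zeta}\right).
\]
This does not depend on $u$, and it tends to zero with $\zeta$. Fix $\zeta<e^{-\KL(f_0\|f_1)}$ small enough that $I(q)\le C(1/2)$. Then $r^m=m_+=3\zeta/2$ while $r^*\le2u$, and $u$ can be arbitrarily small. $\Box$

\medskip
Under the inequality in (c), Corollaries \ref{few} and \ref{mono} show that the critical stakes for monotone algorithms are exactly $m_+$. In the normal family, Observation \ref{normal} and part (b) show that the interval $(r^*,r^m)$ is nonempty exactly when $\sigma\nu>m_-$. This includes the distributions in Penn's example.

\section{Conclusion}

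With one label, an algorithm can make behavior easier to classify only by moving its base rate, and this is what a negative threshold does. With many labels it can also make a person's choices depend on one another. Under Condition \ref{standing}, this second instrument removes almost all error when the stakes exceed $r^*$, and no instrument does so when they fall short of $r^*$.

The results bear on Penn's concern that accuracy is not a neutral goal. When the stakes exceed $m_+$ and there are many labels, a monotone test is nearly perfect, so there is little to gain from discouraging compliance. When the stakes lie between $r^*$ and $r^m$, near-perfect accuracy is still available. But every algorithm that attains it leads people to give up a constant share of the desirable behaviors they would have chosen on their own. An audit that looked only at error rates would find almost nothing wrong with such an algorithm.

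Several questions remain. I have not settled the boundary case $r=r^*$, the limiting error below $r^*$, or whether monotone rules can always achieve vanishing error above $r^m$. The construction is also asymptotic, and it assumes that the individual can optimize over an exponentially long list of patterns. It would be useful to know how much of the gain survives when both the algorithm and the individual must compute efficiently.

\begin{thebibliography}{99}
\bibitem[Armstrong(1999)]{Armstrong99} Armstrong, M. 1999. Price discrimination by a many-product firm. \textit{Review of Economic Studies} 66.

\bibitem[Bond and Gomes(2009)]{Bond09} Bond, P., and A. Gomes. 2009. Multitask principal--agent problems: Optimal contracts, fragility, and effort misallocation. \textit{Journal of Economic Theory} 144.

\bibitem[Cover and Thomas(2006)]{Cover06} Cover, T. M., and J. A. Thomas. 2006. \textit{Elements of Information Theory}, 2nd ed. Wiley.

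\bibitem[Csisz\'ar and Narayan(1988)]{Csiszar88} Csisz\'ar, I., and P. Narayan. 1988. The capacity of the arbitrarily varying channel revisited: Positivity, constraints. \textit{IEEE Transactions on Information Theory} 34.

\bibitem[Gossner et al.(2006)]{Gossner06} Gossner, O., P. Hern\'andez, and A. Neyman. 2006. Optimal use of communication resources. \textit{Econometrica} 74.

\bibitem[Grover et al.(2013)]{Grover13} Grover, P., A. B. Wagner, and A. Sahai. 2013. Information embedding and the triple role of control. arXiv:1306.5018.

\bibitem[Hardt et al.(2016)]{Hardt16} Hardt, M., N. Megiddo, C. Papadimitriou, and M. Wootters. 2016. Strategic classification. \textit{ITCS}. arXiv:1506.06980.

\bibitem[Jackson and Sonnenschein(2007)]{Jackson07} Jackson, M. O., and H. F. Sonnenschein. 2007. Overcoming incentive constraints by linking decisions. \textit{Econometrica} 75.

\bibitem[Jung et al.(2020)]{Jung20} Jung, C., S. Kannan, C. Lee, M. M. Pai, A. Roth, and R. Vohra. 2020. Fair prediction with endogenous behavior. \textit{EC}. arXiv:2002.07147.

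\bibitem[Kim and Perdomo(2023)]{Kim23} Kim, M. P., and J. C. Perdomo. 2023. Making decisions under outcome performativity. \textit{ITCS}. arXiv:2210.01745.

\bibitem[Le Treust and Tomala(2019)]{LeTreust19} Le Treust, M., and T. Tomala. 2019. Persuasion with limited communication capacity. \textit{Journal of Economic Theory} 184. arXiv:1711.04474.

\bibitem[Penn(2025)]{Penn25} Penn, E. M. 2025. Optimal classification with endogenous behavior. arXiv:2504.06127.

\bibitem[Penn and Patty(2026)]{PennPatty26} Penn, E. M., and J. W. Patty. 2026. Classification in equilibrium: Structure of optimal decision rules. arXiv:2612.00375.

\bibitem[Perdomo et al.(2020)]{Perdomo20} Perdomo, J. C., T. Zrnic, C. Mendler-D\"unner, and M. Hardt. 2020. Performative prediction. \textit{ICML}. arXiv:2002.06673.

\bibitem[Radner(1985)]{Radner85} Radner, R. 1985. Repeated principal--agent games with discounting. \textit{Econometrica} 53.

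\bibitem[Saig et al.(2026)]{Saig26} Saig, E., I. Talgam-Cohen, and Y. Tolkowsky. 2026. Multitask contracts: Realizing the value of bundling. arXiv:2612.06008.

\bibitem[Sugaya and Wolitzky(2023)]{Sugaya23} Sugaya, T., and A. Wolitzky. 2023. Monitoring versus discounting in repeated games. \textit{Econometrica} 91.

\bibitem[Sumszyk and Steinberg(2009)]{Sumszyk09} Sumszyk, O., and Y. Steinberg. 2009. Information embedding with reversible stegotext. \textit{IEEE International Symposium on Information Theory}.
\end{thebibliography}

\end{document}
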